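\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Herm}{\mathsf{H}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The Monotone Circuit Complexity of Sparse Tensor PCA}
\author{Claude}
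\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse tensor PCA one observes $\pmb Y=\pmb W+\lambda x^{\otimes p}$, where $\pmb W$ is Gaussian noise and $x\in\R^n$ is a $k$-sparse unit vector. We give an algorithm and an unconditional circuit-size lower bound that meet for every dimension, sparsity and tensor order. For $p\le t\le k$, the threshold for the budget $(en/t)^{\cO(t)}$ is
\[
\lambda^2=2^{\pm\cO(p)}\cdot\min\Big\{t\,(k/t)^p\ln\big(e+nt/k^2\big),\ t\,(n/t)^{p/2}\Big\},
\]
with no logarithmic slack.

Above the threshold, our algorithm recovers any $k$-sparse signal. Below it, we rule out detection and estimation by every sum of Hermite monomials that has a monotone arithmetic circuit of that size. The polynomial may have arbitrary degree and need not be symmetric. The model contains the subgraph counts computed by color coding and the Wick-ordered traces of powers of Kikuchi matrices, and it attains the threshold.

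For this model, the results settle a question of Choo and d'Orsi about growing order $p$. They also hold in regimes where polynomials of logarithmic degree succeed, so that the low-degree method gives no evidence of hardness. In particular, monotone circuits of polynomial size fail for tensor PCA of fixed order at any $\lambda=o(n^{p/4})$, and for planted clique at any $k=o(\sqrt n)$ with $k\ge\ln n$.
\end{abstract}

\section{Introduction}

Sparse tensor PCA asks for a sparse direction hidden in a noisy tensor. The observation is
\begin{equation}\label{eq:model}\tag{SSTM}
\pmb Y=\pmb W+\lambda x^{\otimes p}\in\otimes^p\R^n ,
\end{equation}
where the entries of $\pmb W$ are independent $N(0,1)$ variables and $x$ is a unit vector with at most $k$ nonzero entries. The case $p=2$ is sparse PCA and the case $k=n$ is tensor PCA. The basic question is how much computation a given signal strength $\lambda$ requires.

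Choo and d'Orsi \cite{CdO} gave a \emph{limited brute force} algorithm. It recovers a flat signal in time about $n^{p+t}$ when $\lambda^2\gtrsim t(2k/t)^p\ln n$. They also determined where polynomials of degree $D$ fail. For growing $p$ the two bounds differ by a factor $p^{\Theta(p)}$, and they asked whether the algorithms or the lower bounds should be improved.

The obstacle is that degree measures running time only loosely. Polynomial time is usually identified with degree logarithmic in the input size, here $D=p\ln n$. But the threshold depends on $D$ through a power $D^{\Theta(p)}$, so every imprecision in this identification is amplified. Moreover, polynomials of degree $p\ln n$ do succeed well below the reach of known polynomial-time algorithms. What is missing is a fast way to evaluate them. No better analysis of degree can close the gap.

In this paper we bound the \emph{size} of the computation and leave the degree unrestricted. For monotone arithmetic circuits we find the threshold at every size, and we give a recovery algorithm that reaches it.

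\subsection{Related work}

\subsubsection{Algorithms}
Trade-offs between time and signal strength for sparse PCA are due to \cite{DKWB,HSV}. Sparse tensors were treated in \cite{LZ,CdO}. For $p=2$, Novikov \cite{Nov} replaced the factor $\ln n$ by $\ln(2+nt/k^2)$, extending covariance thresholding \cite{DM}.

For $k=n$, the trade-off $\lambda^2\approx t(n/t)^{p/2}$ was obtained with logarithmic losses through sum-of-squares \cite{BGL}, Kikuchi matrices \cite{WEM} and bosonic Hamiltonians \cite{Has}. At fixed order, results without these losses were proved by Kothari and Xu \cite{KX} and by Li \cite{Li}; see \cite{SH} for $k$XOR.

\subsubsection{Lower bounds for planted problems}
The low-degree method is surveyed in \cite{Wein}, and some of its rigorous consequences are developed in \cite{HKKLMT}. Low-degree bounds for estimation in tensor models appear in \cite{TWZ,FS}. Sum-of-squares lower bounds for tensor PCA and sparse PCA, within polynomial factors of the trade-off, appear in \cite{PR}.

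For planted clique with $k=o(\sqrt n)$, the algorithm of \cite{AKS} takes time $n^{\cO(\ln(n/k^2))}$. The Lov\'asz--Schrijver hierarchy obeys the same trade-off \cite{FK}. The low-degree method cannot detect it, since the low-degree likelihood ratio already diverges at degree $\cO(\ln^2(n/k^2))$.

\subsubsection{Subgraph counts and monotone circuits}
Many algorithms that reach sharp thresholds sum products of entries over a family of subgraphs and evaluate the sum by color coding \cite{AYZ,HS,Li}. Kunisky and Mao \cite{KM} use graphs of bounded treewidth in this way to find cliques of size $\Theta(\sqrt n)$. Such dynamic programs are monotone arithmetic circuits.

Lower bounds for monotone circuits are classical \cite{JS}, and treewidth governs the monotone complexity of homomorphism polynomials \cite{KPR}. Those results concern the exact computation of a prescribed polynomial. Here we must exclude every polynomial that is statistically useful, including those whose monomials are almost all irrelevant to the signal.

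\subsection{Results}

Throughout, $2\le p\le t\le k\le n$ are integers, and all of them may grow. Define
\begin{equation}\label{eq:threshold}
T=\Big(\frac{en}{t}\Big)^{t},\qquad
\lambda_*(t)^2=
\begin{cases}
t\,(k/t)^p\,\big(1+\ln(nt/k^2)\big)&\text{if }k^2\le nt,\\[2pt]
t\,(n/t)^{p/2}&\text{if }k^2\ge nt .
\end{cases}
\end{equation}
If $t\le n^{1-\Omega(1)}$ then $T=n^{\Theta(t)}$, and $t=p$ corresponds to time polynomial in the input size. At the other end, $\lambda_*(k)^2=k\ln(en/k)$ is the information-theoretic scale.

\subsubsection{Recovery}

\begin{theorem}[Algorithm]\label{thm:alg}
There is an absolute constant $C$ such that the following holds. Let $x$ be any $k$-sparse unit vector and let $\lambda\ge C^p\lambda_*(t)$. Given \eqref{eq:model}, Algorithm~\ref{alg:main} runs in time $(n^pT)^{\cO(1)}$ and, with probability at least $0.99$, returns a unit vector $\widehat{\pmb x}$ with $|\ip{\widehat{\pmb x},x}|\ge0.99$.
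\end{theorem}

The theorem needs no flatness assumption and is uniform in $p$ and $t$. For $p=2$ it gives the rate of \cite{Nov}. For $k=n$ it gives the Kikuchi trade-off without logarithms, at all levels and for both parities of $p$. For fixed $p\ge3$ and $k$ of order $\sqrt{nt}$, it removes the factor $\sqrt{\ln n}$ from the guarantee of \cite{CdO}.

\subsubsection{A matching lower bound on circuit size}

\begin{definition}\label{def:circuit}
A \emph{monotone circuit} starts from formal variables $Z_e$, $e\in[n]^p$, and the constant $1$. Each gate is either a nonnegative linear combination of earlier values or a product of two earlier values. The \emph{size} is the number of product gates. The \emph{statistic} of a polynomial $f=\sum_Hc_H\prod_eZ_e^{H_e}$ is
\[
\Herm f(\pmb Y)=\sum_Hc_H\prod_e\mathrm{He}_{H_e}(\pmb Y_e),
\]
where $\mathrm{He}_j$ is the monic probabilists' Hermite polynomial.
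\end{definition}

Only the constants in the circuit are nonnegative; the data have both signs. If $f$ is multilinear, then $\Herm f(\pmb Y)=f(\pmb Y)$. Under the uniform prior on flat signals, the likelihood ratio has nonnegative Hermite coefficients. Thus the optimal low-degree test of every degree is the statistic of some monotone circuit, and the only question is its size.

\begin{theorem}[Lower bound, informal]\label{thm:lb-informal}
Let $\pmb x$ be a uniformly random flat $k$-sparse unit vector, and let $f$ have a monotone circuit of size $T^{\cO(1)}$ and any degree. If $\lambda\le o(1)\cdot2^{-\cO(p)}\lambda_*(t)$, then the means of $\Herm f$ with and without the spike differ by $o(1)$ standard deviations. Moreover, $\Herm f(\pmb Y)$ has correlation $o(1)$ with $\pmb x_1$ and with $\pmb x_1\pmb x_2$.
\end{theorem}

The formal statement is Theorem~\ref{thm:lb}. It is tight in its own model: a monotone circuit of size $T^6$ yields a successful test once $\lambda\ge C^p\lambda_*(t)$ (Proposition~\ref{prop:tight}). For $p\ge3$, multiplying $t$ by $b\ge1$ divides $\lambda_*(t)$ by at least $b^{p/12}$. The remaining factor $2^{\cO(p)}$ therefore amounts to a constant factor in $t$.

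\paragraph{Growing order}
Take $t=p\le n^{1-\Omega(1)}$, so that the budget is polynomial in the input size. When $k\le n^{1/2-\Omega(1)}$, the threshold is $2^{\pm\cO(p)}(k/p)^{p/2}\sqrt{\ln n}$. The algorithm of \cite{CdO} already attains this for flat signals if it is run with $t=p$. Their lower bound at degree $p\ln n$ is smaller by about $p^{p/2}$, so in this regime it was the lower bound that had to move. When $k\ge\sqrt{np}$, the threshold is $2^{\pm\cO(p)}(n/p)^{p/4}$. This exceeds their bound at degree $p\ln n$ by about $(p\ln n)^{(p-2)/4}$.

\subsubsection{Planted clique}

The proof also covers nonnegative signals with $k\le\sqrt n$. It shows that the exponent of \cite{AKS} cannot be improved, beyond a constant factor, by monotone counting of signed subgraphs.

\begin{corollary}\label{cor:clique}
Let $\ln n\le k=o(\sqrt n)$. Let $f$ be a multilinear polynomial in the $\pm1$ edge variables of an $n$-vertex graph, with a monotone circuit of size $n^{o(\ln(n/k^2))}$. Then the means of $f$ on $G(n,1/2)$ with and without a planted $k$-clique differ by $o(1)$ times the larger of the two standard deviations. In particular, this holds for all circuits of polynomial size.
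\end{corollary}

\paragraph{Remark}
Like low-degree bounds, our bounds concern means, variances and correlations. They do not exclude every decision rule applied to the value of a polynomial. They also do not cover general circuits with subtraction. By Proposition~\ref{prop:tight}, such an extension would give superpolynomial arithmetic circuit lower bounds for an explicit polynomial. We can allow coefficients of both signs when all monomials have treewidth $\cO(t)$ (Theorem~\ref{thm:tw}).

\subsection{Notation and outline of paper}

\paragraph{Notation}
Random variables are in boldface. The set $U_k$ consists of the vectors in $\{0,\pm1/\sqrt k\}^n$ with exactly $k$ nonzero entries. We write $(t)_r=t(t-1)\cdots(t-r+1)$, $\ln_+=\max\{\ln,0\}$, $\lambda_*=\lambda_*(t)$ and $\kappa=\ln T$. Constants never depend on $n,k,p,t$, and $C$ may change from line to line.

\paragraph{Outline}
Section~\ref{sec:ideas} explains the main ideas and Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}, Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:tight} shows that they are tight. Three lemmas are proved in Appendix~\ref{sec:deferred}.

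\section{Reaching the threshold from both sides}\label{sec:ideas}

\subsection{Guessing, screening and a spectral step}

The algorithm follows the plan that \cite{AKS} used for small cliques. A correct guess of $t$ coordinates of $x$ gives a noisy view of all the others. Limited brute force requires this view to identify the support, which costs $\sqrt{\ln n}$. We only require it to cut the dimension to $\cO(k^2/t)$. In that dimension, a spectral method of level $t$ succeeds without using sparsity.

\begin{algorithm}[H]
\caption{Screened spectral recovery}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input}: $\pmb Y,k,t$.
\State If $k^2\ge nt$, \textbf{return} the output of the spectral step (Section~\ref{sec:spectral}) on $\pmb Y$.
\State Split $\pmb Y$ into independent copies $\pmb Y^{(1)},\pmb Y^{(2)},\pmb Y^{(3)}$ of strength $\lambda/\sqrt3$. Put $\Lambda=1+\ln(nt/k^2)$.
\State Let $\cN=\{z/\|z\|_2:\ z\in\mathbb Z^n\setminus\{0\},\ \|z\|_0\le t,\ \|z\|_1\le2t\}$.
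\For{$u\in\cN$}
\State Let $\pmb S_u=\{i:|\ip{\pmb Y^{(1)},u^{\otimes p-1}\otimes e_i}|\ge2\sqrt\Lambda\}$, padded to size $t$ if it is smaller.
\State Let $\widehat{\pmb x}_u$ be the output of the spectral step on the subtensor of $\pmb Y^{(2)}$ indexed by $\pmb S_u$.
\EndFor
\State \textbf{Return} the $\widehat{\pmb x}_u$ that maximizes $|\ip{\pmb Y^{(3)},\widehat{\pmb x}_u^{\otimes p}}|$.
\end{algorithmic}
\end{algorithm}

The spectral step uses the bosonic matrices and rounding of \cite{Has}; see also \cite{WEM}. We give a short bound on the norms of these matrices that has no logarithm and is uniform in $p$.

\subsection{Why small circuits fail}

A monomial in the entries of $\pmb Y$ is a hypergraph on the coordinates. The lower bound has three steps.

\begin{enumerate}
\item \emph{Hypergraphs of treewidth $\cO(t)$ are too few.} Below $\lambda_*$ they carry a vanishing amount of signal in total, whatever their number of edges.
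\item \emph{Wide hypergraphs are produced inefficiently.} A small circuit can produce wide hypergraphs, as $(\sum_eZ_e)^d$ does. But at some gate, two separately computed factors must then agree on $m\gg t$ coordinates. Relative to the standard deviation, this agreement costs a factor $(t/n)^{m/2}$. That pays for a union bound over the gate. We cut only at such gates and apply step 1 to the pieces. This handles degrees up to $\cO(\kappa/p)$.
\item \emph{High degree does not help for typical signals.} At high degree the mean can be dominated by a few signals that the circuit has hard-wired, so we discard a set of signals of probability $n^{-10}$. For the remaining signals, step 2 controls all low-degree parts of the circuit at once. A depth reduction in the style of \cite{VSBR} then carries the bound to the output.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Parameters}

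For real $u\ge1$ put
\[
\sigma_u^2=\max\{u/k,\sqrt{u/n}\},\qquad\Lambda_u=1+\ln_+(nu/k^2),\qquad\lambda_*(u)^2=u\Lambda_u\sigma_u^{-2p}.
\]
This agrees with \eqref{eq:threshold}. We drop the subscript when $u=t$. The derivative of $\ln\lambda_*(u)^2$ in $\ln u$ is $1-p/2$ or $1-p+1/\Lambda_u$. Hence $\lambda_*(u)$ is nonincreasing. We also have
\begin{equation}\label{eq:params}
p\le t\Lambda\le\kappa\le\lambda_*^2\le T^2,\qquad T\ge\max\{n,e^t\}>4 .
\end{equation}
For $\kappa\le\lambda_*^2$, use $\ln(en/t)=\Lambda+2\ln(k/t)\le\Lambda(k/t)^2$ if $k^2\le nt$, and $\kappa\le n$ otherwise. For the next inequality, use $\lambda_*^2\le\kappa(n/t)^{p/2}$.

Finally, let $q,v\ge0$. If $k^2\le nu$ or $q\ge2v$, then
\begin{equation}\label{eq:key}
\Big(\frac uk\Big)^{q}\Big(\frac{k^2}{nu}\Big)^{v}\le\sigma_u^{2q}\,e^{-(\Lambda_u-1)v}.
\end{equation}
If $k^2\le nu$, this is an equality. Otherwise the left side is $(u/k)^{q-2v}(u/n)^v\le\sigma_u^{2q}$, with equality when $q=2v$.

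\subsection{Hermite polynomials}

For $f=\sum_Hc_HZ^H$ let $\|f\|^2=\sum_Hc_H^2H!$, where $H!=\prod_eH_e!$. For a fixed tensor $X$, the standard Hermite identities give
\begin{equation}\label{eq:hermite}
\Herm f(\pmb W+X)=\Herm[f(\cdot+X)](\pmb W),\qquad\E\,\Herm f(\pmb W+X)=f(X),\qquad\E\,\Herm f(\pmb W)^2=\|f\|^2 .
\end{equation}
If $g$ is homogeneous of degree $d$, write $g=\sum G(e_1,\dots,e_d)Z_{e_1}\cdots Z_{e_d}$ with $G$ symmetric in its $d$ arguments. We call $G$ the \emph{array} of $g$. Then $\|g\|^2=d!\,\|G\|_2^2$, and consequently
\begin{equation}\label{eq:homog}
|g(X)|\le\frac{\|X\|_2^d}{\sqrt{d!}}\,\|g\|,\qquad\|g^2\|\le\binom{2d}{d}^{1/2}\|g\|^2\le2^d\|g\|^2 .
\end{equation}
Write $g\le f$ for coefficientwise comparison. Since $(H+H')!\ge H!\,H'!$, we have
\begin{equation}\label{eq:mono}
g,g'\ge0\ \text{ and }\ gg'\le f\quad\Longrightarrow\quad\|g\|\,\|g'\|\le\|gg'\|\le\|f\| .
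\end{equation}

\subsection{Tree decompositions and two inequalities}

A \emph{tree decomposition} of a hypergraph is a tree whose nodes carry sets of vertices, called bags. Every edge must lie in some bag, and the bags containing a given vertex must form a subtree. We call a hypergraph \emph{$w$-narrow} if it has a tree decomposition with bags of size at most $w$, that is, if its treewidth is less than $w$.

We use two classical inequalities.
\begin{itemize}
\item \emph{Generalized Cauchy--Schwarz} \cite{Fin}. Let $\Phi_0,\dots,\Phi_z$ be nonnegative functions of variables with finite ranges, where each variable is an argument of exactly two of the functions. Then $\sum\prod_j\Phi_j\le\prod_j\|\Phi_j\|_2$.
\item \emph{P\'olya's inequality} \cite{Pol}. If $P$ is a monic real polynomial of degree $d$, then $\{\rho\in\R:|P(\rho)|\le\epsilon^d\}$ has measure at most $4\epsilon$.
\end{itemize}

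\section{Recovery Algorithm}\label{sec:alg}

We count arithmetic operations on reals. As in \cite{CdO}, an observation of strength $\lambda$ can be split into $j$ independent observations of strength $\lambda/\sqrt j$. To do so, adjoin $j-1$ fresh noise tensors and apply an orthogonal $j\times j$ matrix with constant first column.

\subsection{The spectral step}\label{sec:spectral}

This subsection assumes only $2\le p\le t\le n$. Let $\cV_j$ be the space of homogeneous polynomials of degree $j$ in $y_1,\dots,y_n$. Give it the rotation-invariant inner product in which monomials are orthogonal and $\|y^\alpha\|^2=\alpha!$. Then $\partial_i$ is the adjoint of multiplication by $y_i$, and on $\cV_j$
\begin{equation}\label{eq:euler}
\sum_iy_i\partial_i=j,\qquad\sum_i\partial_iy_i=n+j .
\end{equation}
Let $r=\lfloor p/2\rfloor$. For $I,J\in[n]^r$ let $y_I$ and $\partial_J$ be the corresponding products. For a tensor $M$ of order $2r$, define operators on $\cV_t$ by
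\[
K_{IJ}=\frac{y_I\partial_J}{(t)_r},\qquad K(M)=\sum_{I,J}M_{IJ}K_{IJ}.
\]

If $p$ is even, put $\pmb M=K(\pmb Y)$. If $p$ is odd, split $\pmb Y$ into copies $\pmb Y',\pmb Y''$ and put $\pmb M=\sum_iK(\pmb Y'_i)\otimes K(\pmb Y''_i)$, where the subscript fixes the first index. Let $\psi$ be a top right singular unit vector of $\pmb M$. The spectral step returns a top unit eigenvector of the matrix $R_{ij}=\ip{\partial_i\psi,\partial_j\psi}/t$. For odd $p$, the derivatives act on the first tensor factor. Since $\dim\cV_t\le(2en/t)^t$, the running time is $(n^pT)^{\cO(1)}$.

\begin{lemma}[Norm of the noise]\label{lem:noise}
Let $\gamma=(4n/t)^r$, and let $\pmb W_i,\pmb W_i'$ for $i\in[n]$ be independent standard Gaussian tensors of order $2r$. Each of the following holds with probability at least $1-10^{-4}$:
\[
\|K(\pmb W_1)\|\le80\sqrt{t\gamma},\qquad\Big\|\sum_iK(\pmb W_i)\otimes K(\pmb W'_i)\Big\|\le240\,\gamma\sqrt{nt}.
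\]
\end{lemma}

The proof is in Appendix~\ref{sec:noise-proof}.

\begin{proposition}\label{prop:dense}
There is an absolute constant $C_0$ such that the following holds for every unit vector $x$. If $\lambda\ge C_0\,2^{p/2}\sqrt t\,(n/t)^{p/4}$, then with probability at least $0.999$ the spectral step returns $\widehat{\pmb x}$ with $|\ip{\widehat{\pmb x},x}|\ge0.999$.
\end{proposition}

\begin{proof}
Let $P=K(x^{\otimes2r})$ and $N=\frac1t\sum_{i,j}x_ix_jy_i\partial_j$. Rotate so that $x=e_1$. A monomial of degree $j$ in $y_1$ is then an eigenvector of both operators, with eigenvalues $(j)_r/(t)_r$ and $j/t$. Hence $0\preceq P\preceq N$ and $\|P\|=1$.

For even $p$ we have $\pmb M=\lambda P+K(\pmb W)$ and $\lambda^2\ge C_0^2t\gamma$. For odd $p$, with $\lambda'=\lambda/\sqrt2$,
\[
\pmb M=\lambda'^2P\otimes P+\lambda'P\otimes K\Big(\sum_ix_i\pmb W''_i\Big)+\lambda'K\Big(\sum_ix_i\pmb W'_i\Big)\otimes P+\sum_iK(\pmb W'_i)\otimes K(\pmb W''_i).
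\]
Here the two inner sums are standard Gaussian tensors, and $\lambda^2\ge C_0^2\gamma\sqrt{nt}\ge C_0^2t\gamma$.

Let $\eta=10^{-4}$, and let $P'$ be $P$ or $P\otimes P$ according to the parity of $p$. For large $C_0$, Lemma~\ref{lem:noise} shows that with probability $0.999$ a positive multiple of $\pmb M$ is within $\eta$ of $P'$ in operator norm. Then $\|P'\psi\|\ge1-2\eta$. Since $P'^2\preceq P'\preceq N$, with $N$ acting on the first factor,
\[
x^\top Rx=\ip{\psi,N\psi}\ge1-4\eta .
\]
The matrix $R$ is positive semidefinite and has trace $1$ by \eqref{eq:euler}. So its second eigenvalue is at most $4\eta$, and $\ip{\widehat{\pmb x},x}^2\ge1-8\eta$.
\end{proof}

\subsection{Screening and selection}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If $k^2\ge nt$, apply Proposition~\ref{prop:dense}. Assume $k^2<nt$ and put $\lambda_1=\lambda/\sqrt3$. We have $|\cN|\le\binom nt2^t\binom{3t}t\le T^4$, which gives the running time.

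\emph{A good guess.} Let $x'$ be the restriction of $x$ to its $t$ entries of largest magnitude, so $\|x'\|_2^2\ge t/k$. Round $\sqrt t\,x'/\|x'\|_2$ to the nearest integer vector. This does not enlarge the support and moves the vector by at most $\sqrt t/2$. After normalizing we obtain $u\in\cN$ with $\ip{u,x}\ge\frac12\sqrt{t/k}$.

\emph{Screening.} For this $u$, the screened values are $\nu\sqrt k\,x_i+\pmb g_i$, where the $\pmb g_i$ are standard Gaussians and
\[
\nu=\lambda_1\ip{u,x}^{p-1}/\sqrt k\ge2^{-p}\sqrt\Lambda\,\lambda_1/\lambda_* .
\]
A coordinate outside the support passes with probability at most $2e^{-2\Lambda}\le k^2/(nt)$. So the expected number of passing coordinates is at most $k+k^2/t\le2k^2/t$. A coordinate that fails satisfies $\nu\sqrt k\,|x_i|\le2\sqrt\Lambda+|\pmb g_i|$. Summing over the support gives
\[
\E\sum_{i\notin\pmb S_u}x_i^2\le10\Lambda/\nu^2 .
\]
For large $C$, Markov's inequality shows that with probability $0.998$ we have both $|\pmb S_u|\le2000k^2/t$ and $\|x_{\pmb S_u}\|_2\ge0.999$.

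\emph{The spectral step.} Condition on such a set $\pmb S_u$. The subtensor of $\pmb Y^{(2)}$ is an instance of strength at least $0.999^p\lambda_1$. Proposition~\ref{prop:dense} requires strength $C_02^{p/2}\sqrt t\,(|\pmb S_u|/t)^{p/4}\le C_010^p\lambda_*$. So $|\ip{\widehat{\pmb x}_u,x}|\ge0.995$ with probability $0.999$.

\emph{Selection.} The candidates are independent of $\pmb Y^{(3)}$. With probability $0.999$, the noise in every score is at most $\sqrt{2\ln(2000T^4)}\le4\sqrt\kappa\le4\lambda_*$. For large $C$, the output then satisfies
\[
|\ip{\widehat{\pmb x},x}|^p\ge0.995^p-8\lambda_*/\lambda_1\ge0.99^p .\qedhere
\]
\end{proof}

\section{Circuit Lower Bounds}\label{sec:lb}

\begin{problem}\label{prob:test}
Under $H_0$ we observe $\pmb Y=\pmb W$. Under $H_1$ we observe $\pmb Y=\pmb W+\lambda\pmb X$, where $\pmb X=\pmb x^{\otimes p}$ is independent of $\pmb W$. We allow two priors: $\pmb x$ is uniform on $U_k$ (\emph{signed}), or $k^2\le n$ and $\pmb x$ is uniform on the nonnegative vectors in $U_k$ (\emph{nonnegative}).
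\end{problem}

\begin{theorem}[Monotone circuits]\label{thm:lb}
For every integer $a\ge1$ there is $c>0$ such that the following holds in Problem~\ref{prob:test}. Let $0<\delta\le1$ and $\lambda\le\delta c^p\lambda_*$, and let $f$ have a monotone circuit of size at most $T^a$. Then there is a set $\cG$ of signals with $\mathbb P[\pmb x\notin\cG]\le n^{-10}$ and
\begin{equation}\label{eq:main}
\E\Big[\mathbf 1_{\pmb x\in\cG}\,\big(f(\lambda\pmb X)-f(0)\big)^2\Big]\le\delta^2\,\|f-f(0)\|^2 .
\end{equation}
Consequently, if $\pmb F=\Herm f(\pmb Y)$ has standard deviations $s_0$ and $s_1$ under $H_0$ and $H_1$, then:
\begin{enumerate}
\item[(i)] $|\E_{H_1}\pmb F-\E_{H_0}\pmb F|\le2(\delta+n^{-5})\max\{s_0,s_1\}$.
\item[(ii)] $|\E_{H_1}[\pmb F\,\chi(\pmb x)]|\le(\delta+4/n)\,s_1$ for every function $\chi$ with $\E\chi(\pmb x)=0$, $\E\chi(\pmb x)^2=1$ and $|\chi|\le n^4$.
\end{enumerate}
\end{theorem}

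Part (i) rules out weak separation in the usual sense \cite{Wein}. Part (ii) applies to the standardizations of $\pmb x_1$ and $\pmb x_1\pmb x_2$.

\begin{theorem}[Bounded treewidth]\label{thm:tw}
For every integer $a\ge1$ there is $c>0$ such that the following holds in Problem~\ref{prob:test}. Let $0<\delta\le1$ and $\lambda\le\delta c^p\lambda_*$. Let $f$ be any real polynomial whose monomials are $at$-narrow hypergraphs. Then $|\E f(\lambda\pmb X)-f(0)|\le\delta\,\|f-f(0)\|$.
\end{theorem}

\subsection{Narrow hypergraphs}

A \emph{word} is a sequence $I$ of letters from $[n]$. Write $|I|$ for its length and $v(I)$ for its number of distinct letters. Define
\[
\mu(I)=k^{-|I|/2}(k/n)^{v(I)},
\]
except that for the signed prior we set $\mu(I)=0$ if some letter occurs an odd number of times. For both priors,
\[
0\le\E\prod_{j}\pmb x_{I_j}\le\mu(I).
\]
The function $\mu$ is multiplicative over words with disjoint sets of letters. If $\mu(I)\ne0$, then \eqref{eq:key} holds with $q=|I|$ and $v=v(I)$ for every $u\ge1$.

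A sequence of $d$ tensor indices is a word with $d$ rows of length $p$. A \emph{partial word} is obtained by replacing some positions by stars. Its hypergraph has the remaining letters as vertices and the rows as edges. Stars are ignored in $|I|$, $v(I)$ and $\mu(I)$.

\begin{lemma}[Counting]\label{lem:count}
For every integer $A\ge1$ there is a constant $C$ with the following property. Fix $d\ge1$ and a set of $h$ star positions among the $pd$ positions. Then, summing over $At$-narrow partial words with these stars,
\[
\frac{\lambda_*^{2d}\sigma^{2h}}{d!}\sum_I\mu(I)^2\le
\begin{cases}C^{pd}&\text{if }h=0,\\ C^{pd}\,T&\text{if }h>0.\end{cases}
\]
\end{lemma}

The proof is in Appendix~\ref{sec:count-proof}.

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
Let $f_d$ be the homogeneous component of degree $d$, with array $G$. By Cauchy--Schwarz and Lemma~\ref{lem:count} with $h=0$,
\[
|\E f_d(\lambda\pmb X)|\le\lambda^d\sum_{I\text{ narrow}}|G(I)|\,\mu(I)\le(C^{p/2}\lambda/\lambda_*)^d\,\|f_d\| .
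\]
For small $c$ this is at most $(\delta/2)^d\|f_d\|$. Sum over $d\ge1$.
\end{proof}

\subsection{Circuits of moderate degree}

We use a normal form for circuits. A \emph{system of size $s$} is a family of $s$ homogeneous polynomials $g_\alpha$ of positive degree. Each member is either a linear form with nonnegative coefficients or is given by an expression
\begin{equation}\label{eq:rule}
g_\alpha=\sum_{\beta,\beta'}\gamma_{\alpha\beta\beta'}\,g_\beta\,g_{\beta'},\qquad\gamma_{\alpha\beta\beta'}\ge0,\qquad\deg g_\beta+\deg g_{\beta'}=\deg g_\alpha .
\end{equation}
Expanding repeatedly writes a member of degree $d$ as a sum over \emph{derivation trees}. These are ordered binary trees with $d$ leaves. Every node carries a label $\alpha$, and every leaf also carries an index $e\in[n]^p$. A tree contributes the product of its leaf variables, weighted by the product of the coefficients it uses. A \emph{partial derivation tree} may also have \emph{holes}, which are labeled nodes left unexpanded. A hole contributes the factor $1$.

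The next lemma bounds the cost of making separate factors agree. The right side does not involve $n$. A single application of Cauchy--Schwarz would lose a factor $\binom nm^{1/2}$.

\begin{lemma}[Shared letters]\label{lem:shared}
Let $\theta_j:[n]^{h_j}\to\R_{\ge0}$ for $j=0,\dots,z$, and let $h=\sum_jh_j$ and $m\ge1$. Then
\[
\sum\prod_{j=0}^z\theta_j(J_j)\le\big((z+1)m\big)^{h/2}\prod_{j=0}^z\|\theta_j\|_2 ,
\]
where the sum is over tuples of words $(J_0,\dots,J_z)$ that use exactly $m$ distinct letters, each of which occurs in at least two of the words.
\end{lemma}

The proof is in Appendix~\ref{sec:shared-proof}. We can now prove the main estimate.

\begin{lemma}\label{lem:moderate}
For every integer $a\ge1$ there is a constant $C$ with the following property. If $g$ is a member of degree $d$ of a system of size at most $T^a$, and $pd\le a\kappa$, then
\[
\E\,g(\lambda_*\pmb X)\le C^{pd}\,\|g\| .
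\]
\end{lemma}

\begin{proof}
For a derivation tree $\tau$ of $g$, let $\omega(\tau)$ be its weight and $I(\tau)$ the word on its leaves. Then
\begin{equation}\label{eq:tree-sum}
\E\,g(\lambda_*\pmb X)\le\lambda_*^d\sum_\tau\omega(\tau)\,\mu(I(\tau)),
\end{equation}
and all terms are nonnegative. Put $A=4(a+2)$.

\emph{Marking.} A letter \emph{crosses} a node if it occurs both in a leaf of the subtree of that node and in a leaf outside it. Start with no marked nodes, and call a letter \emph{shared} if it crosses a marked node. As long as some node is crossed by more than $At$ unshared letters, mark the first such node in depth-first order. Suppose that this ends with $z$ marked nodes and $m$ shared letters. Then
\begin{equation}\label{eq:many-shared}
m\ge Atz .
\end{equation}
Cutting the edge above each marked node splits $\tau$ into $z+1$ pieces. A letter is shared exactly when it occurs in at least two pieces.

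After the shared letters are replaced by stars, the word $I(\tau)$ is $3At$-narrow. To see this, give each leaf the bag of its at most $p\le t$ unshared letters. Give each internal node the bag of the unshared letters that cross it or one of its two children. The bags containing a letter then form the smallest subtree joining its leaves. It follows that the starred word of each piece is also $3At$-narrow.

\emph{Trees with $z=0$.} These have narrow words. As in the proof of Theorem~\ref{thm:tw}, they contribute at most $C^{pd}\|g\|$ to \eqref{eq:tree-sum}.

\emph{Skeletons.} Fix $z\ge1$ and $m$. The \emph{skeleton} of a marked tree is the ordered tree induced on the root and the marked nodes, with their labels. There are at most $(4T^a)^z\le T^{(a+1)z}$ skeletons. Fix one, with nodes $0,\dots,z$.

Let $g^{(j)}$ be the sum over all partial derivation trees whose root is expanded and has the label of node $j$, and whose holes carry, from left to right, the labels of the children of $j$. It is homogeneous of some degree $d_j\ge0$, and $\sum_jd_j=d$. Gluing identifies tuples of such partial trees with derivation trees of $g$ together with a marking that has this skeleton. A derivation tree has fewer than $2d$ nodes, so it has at most $4^d$ markings. Therefore $\prod_jg^{(j)}\le4^dg$, and \eqref{eq:mono} gives
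\begin{equation}\label{eq:piece-norms}
\prod_j\|g^{(j)}\|\le4^d\,\|g\| .
\end{equation}

\emph{The contribution of one skeleton.} Let $G_j$ be the array of $g^{(j)}$. The trees for which the procedure gives this skeleton and this $m$ contribute at most
\[
\lambda_*^d\sum_{I_0,\dots,I_z}\mu(I_0\cdots I_z)\prod_jG_j(I_j).
\]
The sum is over tuples in which exactly $m$ letters occur in two or more words, and each word is $3At$-narrow once those letters are starred. These conditions do not depend on the order of the rows within a word, so we may use the symmetric arrays.

Fix the positions of the shared letters, in one of at most $2^{pd}$ ways. Say that $h_j$ of them lie in $I_j$, so $h=\sum_jh_j$ satisfies $2m\le h\le pd$. Split $I_j$ into the word $J_j\in[n]^{h_j}$ on these positions and the remaining partial word $I_j'$. By multiplicativity,
\[
\mu(I_0\cdots I_z)\le k^{-h/2}(k/n)^m\prod_j\mu(I'_j).
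\]
Define
\[
\theta_j(J)=\lambda_*^{d_j}\sigma^{h_j}\sum_{I'\text{ narrow}}G_j(J,I')\,\mu(I').
\]
Cauchy--Schwarz and Lemma~\ref{lem:count} give $\|\theta_j\|_2^2\le C^{pd_j}T\,\|g^{(j)}\|^2$. This also holds trivially when $d_j=0$. By Lemma~\ref{lem:shared} and \eqref{eq:piece-norms}, the contribution is at most
\[
\sigma^{-h}\Big(\frac tk\Big)^{h/2}\Big(\frac kn\Big)^m\cdot\Big(\frac{(z+1)m}t\Big)^{h/2}\cdot C^{pd}\,T^{(z+1)/2}\,\|g\| .
\]
Put $\xi=m/t$. Since $h\ge2m$, the first factor is
\[
\sigma^{-h}(t/k)^{h/2-m}(t/n)^m\le(t/n)^{m/2}=e^{m/2}\,T^{-\xi/2}.
\]
By \eqref{eq:many-shared} we have $z+1\le\xi$, so the second factor is at most $\xi^{pd}$.

\emph{Summing.} Again by \eqref{eq:many-shared}, the number of skeletons times $T^{(z+1)/2}$ is at most $T^{(a+2)z}\le T^{\xi/4}$. So the total for given $z$ and $m$ is at most $C^{pd}\xi^{pd}e^{-\kappa\xi/4}\|g\|$. Finally,
\[
\sup_{\xi>0}\ \xi^{pd}e^{-\kappa\xi/4}=\Big(\frac{4pd}{e\kappa}\Big)^{pd}\le(2a)^{pd},
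\]
and there are at most $(pd)^2\le4^{pd}$ pairs $(z,m)$.
\end{proof}

\subsection{Circuits of arbitrary degree}

\begin{lemma}\label{lem:all-degrees}
For every integer $a\ge1$ there is a constant $C$ with the following property. For every system of size $s\le T^a$ there is a set $\cG$ with $\mathbb P[\pmb x\notin\cG]\le T^{-10}$ such that every member $g$ satisfies
\[
\E\big[\mathbf 1_{\pmb x\in\cG}\,g(\lambda_*\pmb X)^2\big]\le C^{2p\deg g}\,\|g\|^2 .
\]
\end{lemma}

\begin{proof}
Let $g_{\alpha/\zeta}$ be the sum over partial derivation trees with root label $\alpha$ and exactly one hole, labeled $\zeta$. We allow the one-node tree, so $g_{\zeta/\zeta}=1$. When $\deg g_\alpha>\deg g_\zeta$,
\[
g_{\alpha/\zeta}=\sum_{\beta,\beta'}\gamma_{\alpha\beta\beta'}\big(g_{\beta/\zeta}\,g_{\beta'}+g_\beta\,g_{\beta'/\zeta}\big).
\]
In a term with a constant factor, substitute the defining expression of the other factor. This shows that the $g_\alpha$ together with the $g_{\alpha/\zeta}$ of positive degree form a system of size at most $2s^2$.

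\emph{The good set.} Let $d_1=\lceil\kappa/p\rceil$, so $pd_1\le2\kappa$. Let $g$ be a member of the enlarged system, of degree $d\le d_1$. Adjoin $g^2$ to the system and apply Lemma~\ref{lem:moderate} with parameter $2a+2$. Together with \eqref{eq:homog}, this gives
\begin{equation}\label{eq:second-moment}
\E\,g(\lambda_*\pmb X)^2\le C_1^{2pd}\|g\|^2 .
\end{equation}
This proves the lemma for $d\le d_1$, for any choice of $\cG$. For a fixed signal $x$ define
\[
\varrho(g)=\frac{|g(\lambda_*x^{\otimes p})|}{C_1^{p\deg g}\,\|g\|},\qquad\varrho(0)=0 .
\]
Let $\cG$ be the set of $x$ for which $\varrho(g)\le2sT^5$ for all members of the enlarged system of degree at most $d_1$. By \eqref{eq:second-moment} and a union bound, $\mathbb P[\pmb x\notin\cG]\le T^{-10}$. Constant polynomials satisfy the same bound on $\varrho$.

\emph{An exact decomposition.} Define the \emph{level} of a label $\alpha$ as $\lceil\deg g_\alpha/d_1\rceil$. A node of level $L\ge2$ has at most one child of level $L$. Indeed, two such children would have total degree greater than $2(L-1)d_1\ge Ld_1$. So if the root of a derivation tree has level $L\ge2$, the nodes of level $L$ form a path. Classifying trees by the last node of this path gives
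\begin{equation}\label{eq:decomp}
g_\alpha=\sum_{\zeta,\beta,\beta'}\gamma_{\zeta\beta\beta'}\;g_{\alpha/\zeta}\;g_\beta\;g_{\beta'} .
\end{equation}
Here $\zeta$ has level $L$, so $\deg g_{\alpha/\zeta}<d_1$. The levels $L_1,L_2$ of $\beta,\beta'$ satisfy $L_1,L_2\le L-1$ and $L_1+L_2\le L+1$.

\emph{Induction.} Fix $x\in\cG$ and put $Q=2s^4T^5$. There are at most $s^3$ terms in \eqref{eq:decomp}. By \eqref{eq:mono}, each satisfies $\gamma_{\zeta\beta\beta'}\|g_{\alpha/\zeta}\|\|g_\beta\|\|g_{\beta'}\|\le\|g_\alpha\|$. Hence
\[
\varrho(g_\alpha)\le Q\,\max\varrho(g_\beta)\varrho(g_{\beta'}),
\]
with the maximum over the terms of \eqref{eq:decomp}. We claim that $\varrho(g_\alpha)\le Q^{\max\{1,4L-5\}}$. This holds for $L=1$ by the choice of $\cG$. For $L\ge2$, the exponent obtained by induction is at most
\begin{itemize}
\item $3$, if $L_1=L_2=1$;
\item $2+4(L-1)-5$, if exactly one of $L_1,L_2$ equals $1$;
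\item $1+4(L_1+L_2)-10$, if neither does.
\end{itemize}
Each of these is at most $4L-5$. For a member of degree $d>d_1$ we have $4L-5\le4d/d_1\le4pd/\kappa$. Since $Q\le T^{4a+6}$, we conclude that $\varrho(g_\alpha)\le e^{(16a+24)pd}$ on $\cG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Consider the output of the circuit, every product gate, and both inputs of every product gate. Take their homogeneous components of degrees $1,\dots,\lfloor T^2\rfloor$. A component of degree $1$ is a nonnegative linear form. A component of degree $d\ge2$ is a nonnegative combination of products of two components of lower positive degree and of degree-$d$ components of earlier gates. Substituting for the latter inductively puts it in the form \eqref{eq:rule}. We obtain a system of size at most $4T^{a+2}\le T^{a+3}$.

Let $\cG$ be given by Lemma~\ref{lem:all-degrees}. For $1\le d\le T^2$, the component $f_d$ satisfies
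\[
\E\big[\mathbf 1_{\pmb x\in\cG}\,f_d(\lambda\pmb X)^2\big]^{1/2}\le(C^p\lambda/\lambda_*)^d\,\|f_d\| .
\]
For $d>T^2\ge\lambda_*^2$ the same bound follows from \eqref{eq:homog}, since $\lambda_*^{2d}/d!\le e^d$. For small $c$ the right side is at most $(\delta/2)^d\|f_d\|$. The triangle inequality in $L^2$ gives \eqref{eq:main}.

For (i), let $\phi(x)=f(\lambda x^{\otimes p})-f(0)$ and $\Delta=\E\phi(\pmb x)$. By \eqref{eq:hermite}, $\Delta$ is the difference of the means and $s_0=\|f-f(0)\|$. Since $\phi(\pmb x)+f(0)$ is the conditional mean of $\pmb F$ given $\pmb x$, we have $\|\phi\|_{L^2}\le|\Delta|+s_1$. Splitting according to $\cG$ gives
\[
|\Delta|\le\delta s_0+n^{-5}(|\Delta|+s_1),
\]
which implies (i).

For (ii), we first show $s_1\ge s_0$. Let $c_H(x)$ be the coefficient of $Z^H$ in $f(Z+\lambda x^{\otimes p})$. It is a polynomial in $x$ with nonnegative coefficients and constant term $c_H$. All moments of $\pmb x$ are nonnegative, so $\E c_H(\pmb x)^2\ge c_H^2$. By \eqref{eq:hermite}, the expected conditional variance of $\pmb F$ is $\sum_{H\ne0}H!\,\E c_H(\pmb x)^2\ge s_0^2$. Thus $s_1\ge s_0$, and (i) gives $\|\phi\|_{L^2}\le4s_1$. Therefore
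\[
|\E_{H_1}[\pmb F\chi(\pmb x)]|=|\E[\phi(\pmb x)\chi(\pmb x)]|\le\delta s_0+n^4\cdot n^{-5}\cdot4s_1\le(\delta+4/n)s_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clique}]
Regard $f$ as a polynomial in the variables $Z_{ij}$ with $i<j$, where edges are encoded by $+1$. By multilinearity, its null mean is $f(0)$ and its null variance is $\|f-f(0)\|^2$. Given the clique $S$, its mean is $f(k\,x^{\otimes2})$ with $x=\mathbf 1_S/\sqrt k$. These are the quantities in \eqref{eq:main} for the nonnegative prior with $p=2$ and $\lambda=k$.

Let $L=\ln(n/k^2)$, which tends to infinity. The circuit has size at most $n^t$ for some integer $2\le t=o(L)$. For large $n$ we have $t\le k\le\sqrt n$, so the size is at most $T^2$. Also $\lambda/\lambda_*\le\sqrt{t/L}\to0$. Hence \eqref{eq:main} holds with $\delta=o(1)$, and the derivation of (i) applies unchanged.
\end{proof}

\begin{remark}[Spectral methods]
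Let $M(Z)$ be a matrix with at most $T^a$ rows and columns. Suppose that its entries are homogeneous of a common positive degree and are computed by a monotone circuit of size $T^a$. Put $m=\lceil\kappa\rceil$ and $f=\tr(M^\top M)^m$, which has size $T^{\cO(a)}$. The top Hermite component of $f$ is $\Herm f$, so $\|f\|^2\le\E f(\pmb W)^2$. Theorem~\ref{thm:lb} with $\delta=0.1$ then shows that for $\lambda\le c^p\lambda_*$, with $c=c(a)$,
\[
\|M(\lambda\pmb X)\|\le e^{a/2}\big(\E\|M(\pmb W)\|^{4m}\big)^{1/4m}
\]
with probability at least $0.98$. In this sense, no such spectral method has its signal above its noise below the threshold.
\end{remark}

\section{A Matching Monotone Circuit}\label{sec:tight}

\begin{proposition}\label{prop:tight}
There is a nonzero homogeneous polynomial $f$ of degree $d\le4t\Lambda/p$, with $t$-narrow monomials and a monotone circuit of size at most $T^6$, such that for every $x\in U_k$
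\[
f(\lambda x^{\otimes p})\ge\Big(\frac{\lambda}{4^p\lambda_*}\Big)^d\,\|f\| .
\]
If $\lambda\ge4000\cdot4^p\lambda_*$, one evaluation of $\Herm f$ solves Problem~\ref{prob:test} with both error probabilities at most $0.01$.
\end{proposition}

\begin{proof}
Let $\ell=p\lfloor t/p\rfloor\in[t/2,t]$, $j=\lceil\Lambda\rceil$, $q=2j\ell$ and $d=q/p$. Let $f$ be the sum of the monomials of all words of length $q$ that have exactly $\ell$ distinct letters, each occurring $2j$ times.

For a multiset $B$ of letters whose size is divisible by $p$, let $f_B$ be the sum over all words with content $B$. If $|B|=p$, this is a linear form. Otherwise $f_B=\sum f_{B'}f_{B-B'}$ over sub-multisets $B'$ of size $p$. At most $\binom n\ell(2j+1)^\ell\le T^3$ multisets are needed, so the size is at most $T^6$.

Each set of $\ell$ letters carries $N=q!/((2j)!)^\ell\ge(\ell/e)^q$ words. Thus $f(\lambda x^{\otimes p})=\lambda^dk^{-q/2}\binom k\ell N$ and $\|f\|^2=d!\binom n\ell N$. It follows that
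\[
\frac{f(\lambda x^{\otimes p})^2}{\|f\|^2}\ge\Big(\frac{\lambda^2}d\Big)^d\Big(\frac t{2ek}\Big)^q\Big(\frac{k^2}{ent}\Big)^\ell=\Big(\frac{\lambda^2\sigma^{2p}}d\Big)^d(2e)^{-q}e^{-\Lambda\ell}.
\]
We used the equality cases of \eqref{eq:key}; note that $q=2\ell$ when $k^2>nt$. The first claim follows from $d\le2t\Lambda$, $\Lambda\ell\le q/2$ and $2(2e^{3/2})^p\le16^p$.

For the test, draw $\pmb\rho$ uniformly from $[0,1]$ and a fresh noise tensor $\pmb Z$. Declare $H_1$ if
\[
\big|\Herm f\big(\pmb\rho\pmb Y+\sqrt{1-\pmb\rho^2}\,\pmb Z\big)\big|>10\|f\| .
\]
Under $H_0$, Chebyshev's inequality bounds the error by $0.01$. Under $H_1$, the argument equals $\pmb W'+\pmb\rho\lambda\pmb X$ with $(\pmb W',\pmb X)$ independent of $\pmb\rho$. Given $(\pmb W',\pmb X)$, the statistic is a polynomial of degree $d$ in $\pmb\rho$ with leading coefficient $f(\lambda\pmb X)\ge4000^d\|f\|$. By P\'olya's inequality, the error is at most $40/4000$.
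\end{proof}

\appendix
\section{Deferred proofs}\label{sec:deferred}

\subsection{Norm of the noise}\label{sec:noise-proof}

We write each Gaussian variable as a sum of a creation and an annihilation operator, a standard device for operator-valued Khintchine inequalities. The logarithm is saved by the monogamy of maximally entangled states, which is inequality \eqref{eq:star} below.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\mathcal L$ be the space of $\cV_t$-valued polynomials of degree at most $2n$ in $\pmb W_1,\dots,\pmb W_n$, with the Gaussian $L^2$ norm. Let $b_{iIJ}$ be differentiation in the entry $(\pmb W_i)_{IJ}$, and put
\[
B_i=\sum_{I,J}b_{iIJ}K_{IJ},\qquad\widetilde B_i=\sum_{I,J}b_{iIJ}K_{JI}.
\]
Since $K_{IJ}^*=K_{JI}$, multiplication by $K(\pmb W_i)$ followed by projection onto $\mathcal L$ is $B_i+\widetilde B_i^*$. We claim that
\begin{equation}\label{eq:row-col}
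\Big\|\sum_iB_iB_i^*\Big\|\le3n\gamma,\qquad\Big\|\sum_iB_i^*B_i\Big\|\le3t\gamma .
\end{equation}
By symmetry, the same bounds then hold for $\widetilde B_i$. We will use $(t)_r\ge(t/2)^r$.

\emph{The first bound.} By \eqref{eq:euler}, $\|\sum_{I,J}K_{IJ}K_{IJ}^*\|\le(2n)^r/(t)_r\le\gamma$. If $\psi$ has Hermite degree exactly $m_i$ in each $\pmb W_i$, it follows that
\[
\|B_i\psi\|^2\le\gamma\sum_{I,J}\|b_{iIJ}\psi\|^2=\gamma m_i\|\psi\|^2 .
\]
Taking adjoints gives $\|B_i^*\psi\|^2\le\gamma(m_i+1)\|\psi\|^2$. Each $B_i^*$ keeps different multidegrees orthogonal, and $\sum_i(m_i+1)\le3n$.

\emph{The second bound.} By orthogonality we may assume that $\psi$ has total Hermite degree exactly $m\le2n$. Write $J=(j,J')$ with $j\in[n]$. By \eqref{eq:euler}, $\sum_Iy_I\partial_I=(t)_r$ on $\cV_t$ and $\sum_{J'}\partial_{J'}y_{J'}\preceq(2n)^{r-1}$ on $\cV_{t-r}$. Applying $\|\sum_lP_l\psi_l\|^2\le\|\sum_lP_lP_l^*\|\sum_l\|\psi_l\|^2$ twice gives
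\begin{equation}\label{eq:reduce}
\sum_i\|B_i\psi\|^2\le\frac{(2n)^{r-1}}{(t)_r}\sum_{i,I,J'}\Big\|\sum_jb_{iI(j,J')}\,\partial_j\psi\Big\|^2 .
\end{equation}
Identify the Hermite polynomials of degree $m$ with the symmetric tensors in $(\R^{n^{2r+1}})^{\otimes m}$, and $\cV_t$ with the symmetric tensors in $(\R^n)^{\otimes t}$. Under these identifications, $b_e^*b_{e'}$ and $y_j\partial_{j'}$ act as the corresponding matrix unit, summed over the tensor factors. The sum on the right of \eqref{eq:reduce} therefore equals
\[
\sum_{\beta=1}^t\sum_{\alpha=1}^m\ip{\psi,V_{\alpha\beta}V_{\alpha\beta}^*\psi}.
\]
Here $V_{\alpha\beta}$ inserts the vector $\sum_je_j\otimes e_j$ into two slots: the slot $j$ of the $\alpha$-th noise factor, and the $\beta$-th factor of $\cV_t$.

Fix $\beta$. Then $V_{\alpha\beta}^*V_{\alpha\beta}$ is $n$ times the identity, and for $\alpha\ne\alpha'$ the operator $V_{\alpha\beta}^*V_{\alpha'\beta}$ only relabels a slot. Bounding the norm of this block Gram matrix by its row sums gives
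\begin{equation}\label{eq:star}
\Big\|\sum_\alpha V_{\alpha\beta}V_{\alpha\beta}^*\Big\|\le n+m-1\le3n .
\end{equation}
So \eqref{eq:reduce} is at most $3nt\,(2n)^{r-1}\|\psi\|^2/(t)_r\le3t\gamma\|\psi\|^2$. This proves \eqref{eq:row-col}.

\emph{Multiplication operators.} By \eqref{eq:row-col}, projected multiplication by $K(\pmb W_1)$ has norm at most $\Theta=4\sqrt{t\gamma}$. For the second matrix, projected multiplication on $\mathcal L\otimes\mathcal L$ is $\sum_i(B_i+\widetilde B_i^*)\otimes(B_i+\widetilde B_i^*)$. We use
\[
\Big\|\sum_iP_i\otimes Q_i\Big\|\le\Big\|\sum_iP_i^*P_i\Big\|^{1/2}\Big\|\sum_iQ_iQ_i^*\Big\|^{1/2}.
\]
Apply it to the two terms whose first factor is $B_i$, and to the adjoints of the two terms whose first factor is $\widetilde B_i^*$. Each term has norm at most $\sqrt{3t\gamma\cdot3n\gamma}$. The total is at most $\Theta=12\gamma\sqrt{nt}$.

\emph{Moments.} Let $\pmb M$ be either matrix, with its value of $\Theta$. Its dimension is at most $16^n$. For a constant unit vector $\psi$, computing $(\pmb M^*\pmb M)^n\psi$ takes $2n$ multiplications, so the projections have no effect. Summing over an orthonormal basis gives
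\[
\E\|\pmb M\|^{4n}\le\E\tr(\pmb M^*\pmb M)^{2n}\le16^n\Theta^{4n}.
\]
By Markov's inequality, $\mathbb P[\|\pmb M\|>20\Theta]\le10^{-4n}$.
\end{proof}

\subsection{Counting narrow words}\label{sec:count-proof}

We need a standard way to coarsen a tree decomposition.

\begin{lemma}\label{lem:coarse}
A $w$-narrow hypergraph on $v$ vertices has a tree decomposition with $1+\lfloor v/w\rfloor$ bags, each of size at most $3w$. Some bags may be empty.
\end{lemma}

\begin{proof}
We use induction on $v$; the case $v\le3w$ is trivial. Take a rooted decomposition with bags of size at most $w$. By duplicating bags, assume that each node has at most two children. For a node $y$, let $V_y$ be the set of vertices that occur in its subtree, and $D_y$ the set of those that occur nowhere else. Choose a lowest node with $|D_y|\ge w$. Every vertex of $V_y$ lies in the bag of $y$ or in $D_{y'}$ for a child $y'$, so $|V_y|\le3w$.

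Delete $D_y$ from the hypergraph and add $V_y\setminus D_y$ as an edge. This set lies in the bag of $y$, so the result is still $w$-narrow. Apply induction, and attach the bag $V_y$ to a bag that contains $V_y\setminus D_y$. Every edge meeting $D_y$ lies in $V_y$, so this is a valid decomposition. Add empty bags if needed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $q=pd-h$ and $w=At$. Let $\Sigma_v$ be the part of the left side that comes from words with $v$ distinct letters. Since $0\le v\le q\le pd$, it suffices to bound each $\Sigma_v$. We may assume $\Sigma_v\ne0$, so that \eqref{eq:key} applies. Every nonzero term has $\mu(I)^2=k^{-q}(k/n)^{2v}$. Recall that $\lambda_*^2\sigma^{2p}=t\Lambda$.

\emph{Case $v>t$.} Use Lemma~\ref{lem:coarse}, with $b=1+\lfloor v/w\rfloor\le2v/t$ bags. The decomposition is determined by a rooted ordered tree, the set of letters, the highest bag containing each letter, and the intersection of each bag with its parent. So the number of decompositions is at most
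\[
4^b\binom nv\,b^v\,2^{3wb}\le C^v(n/t)^v ,
\]
where we used $wb\le(A+1)v$. Every row lies in a bag, so each decomposition accounts for at most $b^d(3w)^q$ words. By \eqref{eq:key} with $u=t$,
\[
\Sigma_v\le C^{pd}\,\frac{(\lambda_*^2b)^d\sigma^{2h}}{d!}\Big(\frac tk\Big)^q\Big(\frac{k^2}{nt}\Big)^v\le C^{pd}\,\frac{(2\Lambda v)^d}{d!}\,e^{-(\Lambda-1)v}\le C^{pd}\,2^de^v .
\]

\emph{Case $v\le t$ and $h=0$.} Here $v\ge1$, and there are at most $(en/v)^vv^q$ words. Use $\lambda_*\le\lambda_*(v)$ and \eqref{eq:key} with $u=v$:
\[
\Sigma_v\le e^v\,\frac{(v\Lambda_v)^d}{d!}\,e^{-(\Lambda_v-1)v}\le e^{2v}.
\]

\emph{Case $v\le t$ and $h>0$.} Since $q\ge v$, there are at most $(en)^vt^{q-v}$ words. This includes the case $v=q=0$. By \eqref{eq:key} with $u=t$ and by \eqref{eq:params},
\[
\Sigma_v\le e^v\,\frac{(t\Lambda)^d}{d!}\le e^ve^{t\Lambda}\le e^vT .\qedhere
\]
\end{proof}

\subsection{Shared letters}\label{sec:shared-proof}

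\begin{proof}[Proof of Lemma~\ref{lem:shared}]
Assign each letter to the pair $\{j,j'\}$ of the first two words that contain it. This gives disjoint sets $S_{\{j,j'\}}\subseteq[n]$ whose union $S$ has $m$ elements.

For each $j$, define a function $\Phi_j$ of the $z$ sets $S_{\{j,j'\}}$, $j'\ne j$. If these sets are not pairwise disjoint, let $\Phi_j=0$. Otherwise let
\[
\Phi_j=\Big(\sum_J\theta_j(J)^2\Big)^{1/2},
\]
summing over the words $J\in[n]^{h_j}$ that contain every letter of these sets.

Fix all the sets. The word $J_j$ lies in $S^{h_j}$ and contains every letter assigned to a pair that includes $j$. By Cauchy--Schwarz, the sum of $\theta_j$ over such words is at most $m^{h_j/2}\Phi_j$. So the sum in the lemma is at most $m^{h/2}\sum\prod_j\Phi_j$, where each $S_{\{j,j'\}}$ now ranges over all subsets of $[n]$.

Each of these variables is an argument of exactly two of the functions. The generalized Cauchy--Schwarz inequality therefore gives $\sum\prod_j\Phi_j\le\prod_j\|\Phi_j\|_2$. Finally, a fixed word $J$ is counted at most $(z+1)^{h_j}$ times in $\|\Phi_j\|_2^2$, because each of its distinct letters lies in one of the $z$ sets or in none. Hence $\|\Phi_j\|_2\le(z+1)^{h_j/2}\|\theta_j\|_2$.
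\end{proof}

\end{document}
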